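# A Short Proof that DNF are Teachable on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Servedio and Wan proved that DNF formulas with at most $s$ terms over $n$ variables have average teaching dimension $O(ns)$, for $s$ up to an exponential in $n$. We give a short, self-contained proof. Call a point *crowded* if it is within distance one of two terms of a formula. A function that needs exactly $s$ terms can be taught by labeling the crowded points, at most one further point per term, and the neighbors of all these points. One first-moment estimate for the number of crowded points then gives the theorem, for a larger range of $s$ than before. For monotone DNF, a double count gives the bound $(n+2)s$ with no restriction on $s$.

## 1 Introduction

In the teaching model of Goldman and Kearns [6], a teacher who knows a target concept $f\in\mathcal C$ selects labeled examples that eliminate every other member of $\mathcal C$. The fewest examples that suffice is the *teaching dimension* of $f$. A single concept can make the worst case uninformative. For instance, to teach the constant 0 among DNF formulas one must label all $2^n$ points, because each point is itself a term. It is therefore natural to average over the class.

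Anthony, Brightwell and Shawe-Taylor [2] bounded this average by $O(n^2)$ for threshold functions, and the correct order is now known to be $n$ (see [1, 5]). Balbach [3] obtained linear bounds for 1-decision lists and 2-term DNF. Lee, Servedio and Wan [7] proved the bound $O(ns)$ for DNF with at most $s\le(9/8)^{n/25}$ terms, and the bound $(n+5)s$ for monotone DNF with at most $s\le\frac14e^{n/72}$ terms. We know of no other proof of their DNF theorem.

**Our Results.** Sections 3 and 4 prove the following forms of the two main theorems of [7].

**Theorem 1.** *For all $n,s\ge1$, the class of functions on $\{0,1\}^n$ that have a monotone DNF with at most $s$ terms has average teaching dimension at most $(n+2)s$.*

**Theorem 2.** *Let $n,s\ge1$ satisfy $s(s-1)(n+1)^2\le(9/8)^n$. The class of functions on $\{0,1\}^n$ that have a DNF with at most $s$ terms has average teaching dimension at most $2(n+1)(s+1)$.*

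Theorem 2 allows $s$ up to about $(9/8)^{n/2}/n$, and it covers the whole range of [7]. Indeed, its hypothesis is trivial for $s=1$. If $2\le s\le(9/8)^{n/25}$, then $n>100$, so $n+1\le(9/8)^{2n/5}$ and $s(n+1)\le(9/8)^{n/2}$.

The proof in [7] divides functions into easy and hard ones and pays $2^n$ examples for each hard one, so the hard ones must be extremely rare. Achieving this takes a decomposition into clusters, special antipodal pairs of points, and Balbach's analysis of 2-term DNF. It also takes a tail estimate that splits into cases according to the length of a term and the number of terms near it.

We replace all of these with one inequality, valid for *every* function that needs exactly $s$ terms. If $C$ is the set of crowded points of an $s$-term formula for $f$, then
$$TD(f)\le(n+1)(s+|C|).$$
As this is linear in $|C|$, we need only the expectation of $|C|$.

Several ingredients come from earlier work, although no earlier result is assumed. Pinning down a term by a point and its neighbors goes back to [6]. Uncrowded positive points are a special case of the "cogent corner points" of [7], and are closely related to the "evident examples" of [4]. From [7] we also take the idea of exhausting a rival formula's budget of $s$ terms, and the method of counting functions through random lists of terms. The double count in Section 3 concerns pairs of concepts that differ at one point. Such pairs are used to bound other average teaching dimensions in [1, 5].

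## 2 Preliminaries

We identify a Boolean function on $\{0,1\}^n$ with its set of positive points. A set $S\subseteq\{0,1\}^n$ is a *teaching set* for $f$ in a class $\mathcal C$ if no other member of $\mathcal C$ agrees with $f$ on $S$. We write $TD(f)$ for the least size of such a set, so that always $TD(f)\le2^n$. The *average teaching dimension* of $\mathcal C$ is $\frac1{|\mathcal C|}\sum_{f\in\mathcal C}TD(f)$.

Points at Hamming distance one are *neighbors*. For a set $A$, let $N(A)$ consist of the points of $A$ and all their neighbors, and put $N(y)=N(\{y\})$. Thus $|N(A)|\le(n+1)|A|$.

**DNF Formulas.** A *term* is a subcube, obtained by fixing some coordinates and leaving the others *free*. There are $3^n$ terms. A DNF is a list of terms, and it computes their union. The empty list computes the constant 0. Following [7], $\mathcal D_{\le s}$ is the class of unions of at most $s$ terms, and $\mathcal D_s=\mathcal D_{\le s}\setminus\mathcal D_{\le s-1}$.

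A *monotone term* has the form $\{x:x\ge y\}$, where the order is coordinatewise. Using only monotone terms gives the classes $\mathcal M_{\le s}$ and $\mathcal M_s$. All averages are over functions, each counted once however many formulas compute it.

## 3 Monotone DNFs

A monotone function is the union of the terms $\{x:x\ge y\}$ over its minimal positive points $y$, and every monotone DNF for it includes these terms. So $\mathcal M_{\le s}$ consists of the monotone functions with at most $s$ minimal positive points. We teach those with exactly $s$ as in [6], and handle the rest by double counting.

*Proof of Theorem 1.* If $f\in\mathcal M_s$, label its $s$ minimal positive points and their neighbors, at most $(n+1)s$ points in all. A consistent $g\in\mathcal M_{\le s}$ has these same $s$ minimal positive points and can have no others, so $g=f$.

If $f\in\mathcal M_{\le s-1}$, label its minimal positive points and the set $Z(f)$ of its maximal negative points. These at most $s+|Z(f)|$ labels determine $f$ among all monotone functions.

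For such an $f$ and any $z\in Z(f)$, the function $h=f\cup\{z\}=f\cup\{x:x\ge z\}$ belongs to $\mathcal M_{\le s}$ and has $z$ as a minimal positive point. The pair $(h,z)$ determines $(f,z)$, and each $h$ allows at most $s$ choices of $z$. Hence
$$\sum_{f\in\mathcal M_{\le s}}TD(f)\le(n+1)s\,|\mathcal M_{\le s}|+\sum_{f\in\mathcal M_{\le s-1}}|Z(f)|\le(n+2)s\,|\mathcal M_{\le s}|.\qquad\square$$

## 4 DNFs

In this section teaching dimensions are taken in $\mathcal D_{\le s}$. After recording a fact about subcubes, we construct the teaching set in Section 4.2 and average its size in Section 4.3.

### 4.1 Preliminaries

The set of *crowded* points of a DNF $\phi=(T_1,\dots,T_s)$ is
$$C(\phi)=\bigcup_{i<j}\bigl(N(T_i)\cap N(T_j)\bigr).$$
Crowded points may be positive or negative. If $y\in T_i$ is not crowded, then no $T_j$ with $j\ne i$ meets $N(y)$.

**Fact 1.** *Let $Q$ be a term.*

*(a) If $Q$ contains two neighbors of a point $z$, then it contains $z$.*

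*(b) Let $y\in Q$, and let $h$ be a set that contains $Q\cap N(y)$ but not all of $Q$. Then some $z\in Q\setminus h$ has two neighbors in $Q\cap h$.*

*Proof.* (a) If $z$ has the wrong value in a fixed coordinate of $Q$, then only the neighbor obtained by flipping that coordinate can lie in $Q$.

(b) Take $z\in Q\setminus h$ nearest to $y$. It differs from $y$ in at least two coordinates. Flipping any one of these gives a point of $Q$ nearer to $y$, which therefore lies in $h$. $\square$

### 4.2 Teaching $\mathcal D_s$

**Theorem 3.** *If $\phi=(T_1,\dots,T_s)$ computes $f\in\mathcal D_s$, then $TD(f)\le(n+1)(s+|C(\phi)|)$.*

*Proof.* Write $C=C(\phi)$ and $I=\{i:T_i\not\subseteq C\}$. For each $i\in I$ choose any $y_i\in T_i\setminus C$, and put
$$P=C\cup\{y_i:i\in I\}.$$
It suffices to show that $N(P)$ is a teaching set. Let $\psi$ be a set of at most $s$ terms whose union $g$ agrees with $f$ on $N(P)$.

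*Step 1: every $U\in\psi$ that meets $P$ is contained in $f$.* Take $y\in U\cap P$. Since $f$ and $g$ agree on $N(y)$, we have $U\cap N(y)\subseteq f$. If $U\not\subseteq f$, Fact 1(b) gives a point $z\in U\setminus f$ with two neighbors in $f$. By Fact 1(a), no single $T_i$ contains both neighbors, so $z$ is crowded. This is impossible, because $z\in g\setminus f$ and the two functions agree on $C$.

*Step 2: if a term $U\subseteq f$ contains a point $y\in T_i\setminus C$, then $U\subseteq T_i$.* No other term of $\phi$ meets $N(y)$, so all neighbors of $y$ in $U$ lie in $T_i$. Thus every free coordinate of $U$ is free in $T_i$. As both terms contain $y$, we get $U\subseteq T_i$.

*Step 3: $g\subseteq f$.* For each $i\in I$ choose a term $U_i\in\psi$ containing $y_i$. Steps 1 and 2 give $U_i\subseteq T_i$. The $U_i$ are distinct, since $y_i\notin T_j$ for $j\ne i$. Let $R$ be the set of terms of $\psi$ that are contained in $C$. These terms are contained in $f$, and none of them is a $U_i$.

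We claim that the terms $T_i$ with $i\in I$, together with $R$, form a DNF for $f$. Suppose $x\in f$ lies in no $T_i$ with $i\in I$. Then $x\in C$, so some $U\in\psi$ contains $x$, and $U\subseteq f$ by Step 1. A point of $U\setminus C$ would lie in some $T_i$ with $i\in I$, and Step 2 would then give $x\in T_i$. So $U\in R$, proving the claim.

Since $f$ needs $s$ terms, $|I|+|R|\ge s$. The terms $U_i$ and the terms of $R$ therefore make up all of $\psi$. It follows that $g\subseteq f$. Moreover, an uncrowded point of $T_i$ lies in no term of $R$ and in no $U_j$ with $j\ne i$, so
$$(T_i\cap g)\setminus C\subseteq U_i\qquad\text{for all }i\in I.\tag{1}$$

*Step 4: $f\subseteq g$.* Suppose that $T_i\not\subseteq g$. Since $f$ and $g$ agree on $N(P)$, we have $i\in I$ and $T_i\cap N(y_i)\subseteq g$. Fact 1(b) gives a point $z\in T_i\setminus g$ with two neighbors in $T_i\cap g$. The functions disagree at $z$, so $z\notin N(C)$ and neither neighbor is crowded. By (1), both neighbors lie in $U_i$. Fact 1(a) now gives $z\in U_i\subseteq g$, a contradiction. $\square$

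### 4.3 Average-case teaching dimension of DNFs

The following is the only probabilistic estimate we need.

**Lemma 1.** *If $\phi$ is uniform among the $3^{ns}$ lists of $s$ terms, then $\mathbf E\,|C(\phi)|\le\binom s2(n+1)^2(8/9)^n$.*

*Proof.* A uniform term $T$ contains a given point with probability $(2/3)^n$. So $\Pr[x\in N(T)]\le(n+1)(2/3)^n$ for every $x$. By independence and a union bound over pairs of terms, $x$ is crowded with probability at most $\binom s2(n+1)^2(4/9)^n$. Now sum over the $2^n$ points $x$. $\square$

*Proof of Theorem 2.* By Lemma 1 and the hypothesis, $\mathbf E\,|C(\phi)|\le\frac12$. Put $K=3^{ns}/s!$.

We first bound the size of the class. By Markov's inequality, at least half of all lists have no crowded point. The terms of such a list are pairwise disjoint, and no edge of the cube joins two of them, so they are the connected components of their union. Hence at most $s!$ such lists compute the same function, and
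$$|\mathcal D_{\le s}|\ge K/2.\tag{2}$$

Next, each $f\in\mathcal D_s$ is a union of $s$ distinct terms, so it is computed by at least $s!$ lists. Theorem 3 applies to each of them, which gives
$$\sum_{f\in\mathcal D_s}TD(f)\le\frac1{s!}\sum_\phi(n+1)\bigl(s+|C(\phi)|\bigr)\le(n+1)\bigl(s+\tfrac12\bigr)K.\tag{3}$$

Finally, we teach the functions with fewer terms by labeling every point. The hypothesis implies $s^2\le(9/8)^n$: this is clear for $s=1$, and otherwise $s^2\le2s(s-1)$. In particular $3^{nk}/k!$ increases with $k$ for $0\le k\le s$, so
$$\sum_{f\in\mathcal D_{\le s-1}}TD(f)\le2^n\sum_{k=0}^{s-1}\frac{3^{nk}}{k!}\le2^ns\,\frac{3^{n(s-1)}}{(s-1)!}=s^2(2/3)^nK\le K.\tag{4}$$

The bounds (3) and (4) add up to at most $(n+1)(s+1)K$. By (2), the average is at most $2(n+1)(s+1)$. $\square$

If the hypothesis of Theorem 2 fails, then $2^n<(9/8)^{6n}<(s(n+1))^{12}$. So we also recover the following consequence noted in [7].

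**Corollary 1.** *For all $n,s\ge1$, the average teaching dimension of $\mathcal D_{\le s}$ is bounded by a fixed polynomial in $n$ and $s$.*

Our argument leaves open whether the bound $O(ns)$ holds for $\mathcal D_{\le s}$ for every $s$, as it does for $\mathcal M_{\le s}$.
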